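# A Stopped Monte Carlo Metropolis-Hastings Algorithm for Inference in Finite Exponential Families from One Nonequilibrium Observation

Claude

*Autonomous unpublished manuscript*

**Intractable normalizing constants are most troublesome when the Markov chain of the model mixes slowly. Data produced by such a chain need not follow the model distribution, and we show that even the exact posterior can then be inconsistent. This letter treats inference from a single state of a Metropolis or Barker chain with a known proposal and an unknown starting point. The model is any exponential family on a finite space with a compact convex parameter set. We stop the auxiliary chain of the Monte Carlo Metropolis-Hastings algorithm at a data-dependent time and obtain a confidence region, with no mixing condition. For a fixed number of parameters and models of size polynomial in $n$, the region is computed in polynomial time. In every seminorm, its diameter is at most $O(\log n)$ times the minimax error of computationally unrestricted estimators. That benchmark may be taken at any prescribed polynomial age of the data-generating chain, while coverage is proved at a larger polynomial age. For one-sided testing in any dimension, we show that the parallel Besag-Clifford test is, up to Monte Carlo error, as powerful against equilibrium alternatives as any test that keeps its level from all starting points after the same number of steps.**

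## 1 Introduction

Spatial fields and social networks are commonly described by an exponential family

$$
f_\theta(x)=\frac{g(x,\theta)}{\kappa(\theta)},\qquad g(x,\theta)=\mu(x)\exp\langle\theta,s(x)\rangle,\qquad x\in\mathcal X,\ \theta\in\Theta\subset\mathbb R^d. \tag{1.1}
$$

Here $\mathcal X$ is finite but far too large for $\kappa(\theta)$ to be summed. Usually only one configuration $x$ is observed.

Møller, Pettitt, Reeves, and Berthelsen (2006) and Murray, Ghahramani, and MacKay (2006) showed how to sample the posterior when perfect draws from $f_\theta$ are available. Liang (2010) replaced the perfect draw by a short run started at $x$. Liang and Jin (2013) introduced the Monte Carlo Metropolis-Hastings (MCMH) algorithm. It simulates at the current parameter $\theta$ and reuses the simulated data for successive proposals $\vartheta$. With one auxiliary sample $z$, the likelihood part of its acceptance ratio is

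$$
\frac{g(x,\vartheta)g(z,\theta)}{g(x,\theta)g(z,\vartheta)}=\exp\langle\vartheta-\theta,\ s(x)-s(z)\rangle. \tag{1.2}
$$

Alquier, Friel, Everitt, and Boland (2016) bounded the error of such approximate samplers, and Haran, Kang, and Park (2026) survey the area.

MCMH was designed for models that are hard to simulate, such as low-temperature fields and exponential random graphs. These models raise a second difficulty. Equation 1.1 is often justified as the equilibrium of a process that changes one site or one tie at a time. If a computer cannot bring that process to equilibrium, there is little reason to believe that nature has done so. In section 3, we give an autologistic model in which the exact posterior excludes the true parameter even after the process has run for an exponentially long time. We therefore ask how much one snapshot of the process reveals about $\theta$, and whether an efficient algorithm can extract it.

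Earlier work treats parts of this question. The pseudo-likelihood approach (Besag, 1974) can estimate Ising parameters from one equilibrium sample without rapid mixing (Chatterjee, 2007; Dagan, Daskalakis, Dikkala, & Kandiros, 2021). The tests of Besag and Clifford (1989) and the e-values of Dombowsky, Engelhardt, and Ramdas (2026) are valid at any mixing rate, again for equilibrium data. Bresler, Gamarnik, and Shah (2018) dispense with equilibrium but observe the whole trajectory. The closest work is that of Jayakumar, Lokhov, Misra, and Vuffray (2024), who proved that single-site conditional likelihoods learn a model from many independent samples of a metastable distribution. To our knowledge, no efficient method has been shown to be nearly optimal, model by model, for a single nonequilibrium observation.

This letter gives such a method for every finite exponential family with Metropolis or Barker dynamics. For fixed $d$ and models of polynomial size, any accuracy that some estimator attains at some polynomial age is attained, up to a logarithmic factor, in polynomial time at a larger polynomial age. In this sense, the intractability of $\kappa$ costs almost nothing once the starting point of the process is unknown.

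Section 2 presents the algorithm, a variant for testing, and the main theorems. Sections 3 and 4 apply them to autologistic and network models. Section 5 compares the method with other short-run algorithms, and section 6 discusses its limits. The proofs are in the appendixes.

## 2 The Stopped Monte Carlo Metropolis-Hastings Algorithm

**2.1 The Algorithm.** Two conditions are in force throughout.

$A_1$: The space $\mathcal X$ is finite, $\mu>0$, and $\Theta$ is compact and convex.

$A_2$: There is a known proposal kernel $Q$, free of $\theta$, with $Q(y,z)>0$ if and only if $Q(z,y)>0$. For $y\ne z$, the dynamics has transition probabilities

$$
P_\theta(y,z)=Q(y,z)\,a(r_\theta(y,z)),\qquad r_\theta(y,z)=\frac{g(z,\theta)Q(z,y)}{g(y,\theta)Q(y,z)},
$$

where $a(r)=\min\{1,r\}$ (Metropolis) or $a(r)=r/(1+r)$ (Barker).

The random-scan Gibbs sampler for binary variables is of Barker type. Irreducibility is not required. Let $R,B,L\ge1$ satisfy

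$$
|\theta|\le R,\qquad |s(y)-s(z)|\le B,\qquad f_\theta(y)\ge e^{-L}
$$

for all $\theta\in\Theta$ and $y,z\in\mathcal X$. Given a run length $k$ and an error probability $\epsilon\in(0,1)$, set

$$
J=48d^2\log(7dRB),\quad M=(42RB\sqrt d)^d,\quad c=2\log\frac{2JMk}{\epsilon},\quad w=2d(c+1). \tag{2.1}
$$

The algorithm maintains an ellipsoid of candidates,

$$
E(\theta,H)=\{\vartheta:(\vartheta-\theta)^TH(\vartheta-\theta)\le1\}.
$$

The largest value of the logarithm of ratio 1.2 over this ellipsoid is

$$
D(z)=\big[(s(x)-s(z))^TH^{-1}(s(x)-s(z))\big]^{1/2}.
$$

*Stopped MCMH Algorithm*

0. Set $H=R^{-2}I$, and let $\theta$ be the point of $\Theta$ nearest the origin.
1. Round $\theta$ to the lattice $(20B\sqrt d)^{-1}\mathbb Z^d$, and let $\theta'$ be the Euclidean projection of the result on $\Theta$. Set $y=x$.
2. Repeat the following at most $k$ times:
   - 2a. Draw $z\sim Q(y,\cdot)$.
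   - 2b. If $D(z)<w$, set $y=z$ with probability $a(r_{\theta'}(y,z))$.
   - 2c. If $D(z)\ge w$, go to step 3 with probability $a(e^{D(z)/w}r_{\theta'}(y,z))$. Otherwise keep $y$.

   If all $k$ repetitions are completed, return $\hat\theta=\theta$ and $\widehat C=\Theta\cap E(\theta,H)$.
3. Put $\Delta=(s(x)-s(z))/D(z)$, and update, in this order,
$$
\theta\leftarrow\theta+\frac{2d-1}{4d(3d+1)}H^{-1}\Delta,\qquad H\leftarrow\frac{H+\Delta\Delta^T/(3d)}{1+7/(36d^2)}.
$$
   Project $\theta$ on $\Theta$ in the metric of the new $H$, and return to step 1.

Each pass through steps 1 and 2 is called a round. The rounding gives $|\theta-\theta'|\le1/(40B)$, and $\theta'$ takes at most $M$ possible values.

A round ends when the auxiliary chain makes the MCMH ratio large for some candidate. The ratio is then very small on the opposite side of the ellipsoid, and step 3 trims that side. The factor $e^{D(z)/w}$ in step 2c detects long jumps that are suppressed at $\theta'$ but possible at nearby parameters.

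**2.2 A Variant for One-Sided Tests.** To test $\theta_0$ against $\theta_0+bu$, with $b>0$ and a given direction $u$, we use the parallel test of Besag and Clifford (1989). Choose $\alpha\in(0,1)$ and $m$ so that $\alpha(m+1)$ is an integer.

*Parallel Test*

1. Draw $y\sim P_{\theta_0}^t(x,\cdot)$.
2. Draw $z_1,\ldots,z_m$ independently from $P_{\theta_0}^t(y,\cdot)$.
3. Reject if $\langle u,s(x)\rangle$ is among the $\alpha(m+1)$ largest values of $\langle u,s\rangle$ at $x,z_1,\ldots,z_m$, with ties broken at random.

The test is classical. Our contribution concerns its behavior out of equilibrium and its optimality.

**2.3 Coverage and Optimality.** For a law $\nu$ on $\mathcal X$, define its *defect* at $\theta$ by

$$
\delta_\theta(\nu)=\sum_{y,z}\big[\nu(y)P_\theta(y,z)-\nu(z)P_\theta(z,y)\big]_+. \tag{2.2}
$$

A small defect is the strong metastability of Jayakumar et al. (2024). The equilibrium law $f_\theta$ has defect zero, but a law with a tiny defect can be almost singular to $f_\theta$.

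Call $x$ a *snapshot of age $T\ge1$* if $x=X_\tau$, where $X_0,X_1,\ldots$ is a $P_{\theta^*}$ chain with any initial law, and $\tau$ is an independent time with a unimodal law satisfying $\max_j\Pr(\tau=j)\le1/T$. One example is $\tau$ uniform on $\{1,\ldots,T\}$. Another is the continuous-time chain observed at a fixed time of at least $T^2$. The algorithms do not use the law of $\tau$.

Lemma 1 is a form of the entropy argument for locally stationary distributions (Liu, Mohanty, Raghavendra, Rajaraman, & Wu, 2024).

**Lemma 1.** *The law $\nu$ of a snapshot of age $T$ satisfies $\delta_{\theta^*}(\nu)\le2\sqrt{L/T}$.*

Lemma 2 is the main tool. It shows that the MCMH ratio of the true parameter is unlikely to become very small before it has become very large.

**Lemma 2.** *Let $\theta,\theta^*\in\Theta$ and $\delta_{\theta^*}(\nu)\le\eta$. Let $(Y_j)$ be the $P_\theta$ chain with $Y_0\sim\nu$, driven by proposals $Z_j\sim Q(Y_j,\cdot)$ and uniform variables $U_j$. Put*

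$$
W(y)=\langle\theta^*-\theta,\ s(Y_0)-s(y)\rangle. \tag{2.3}
$$

*For $c,v\ge0$, the probability that some $j<k$ satisfies*

$$
\max_{i\le j}W(Y_i)\le v,\qquad W(Z_j)\le-c,\qquad U_j\le a\big(e^{-W(Z_j)/2}r_\theta(Y_j,Z_j)\big) \tag{2.4}
$$

*is at most $k(e^{-c/2}+2e^v\eta)$.*

Theorem 1 gives the cost and the coverage of the algorithm.

**Theorem 1.** *Assume $A_1$ and $A_2$. The stopped MCMH algorithm uses at most $J$ rounds, and hence at most $Jk$ auxiliary steps. If $\theta^*\in\Theta$ and $x\sim\nu$ with $\delta_{\theta^*}(\nu)\le e^{-2w}$, then*

$$
\Pr(\theta^*\in\widehat C)\ge1-\epsilon.
$$

*In particular, this holds for equilibrium data and for every snapshot of age $T\ge4Le^{4w}$.*

The theorem also has a Bayesian reading. For every joint prior on the parameter and the starting point of such a snapshot, the exact posterior gives $\widehat C$ expected mass at least $1-\epsilon$. The same holds for the usual posterior when the data are in equilibrium.

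To state optimality, fix a seminorm $N$ on $\mathbb R^d$ and a set $C\subset\Theta$. Let $\rho_t(C)$ be the infimum of the numbers $\rho$ for which some estimator $\tilde\theta$ satisfies

$$
\Pr_{x\sim P_\vartheta^t(y,\cdot)}\{N(\tilde\theta(x)-\vartheta)\le\rho\}\ge\tfrac34\quad\text{for all }\vartheta\in C,\ y\in\mathcal X. \tag{2.5}
$$

This estimator may be randomized, may know $C$, $t$, and $\kappa$, and may use unlimited computation.

**Theorem 2.** *Assume $A_1$ and $A_2$, and let $k\ge1100\,t\,(L+\log(J/\epsilon))$ for an integer $t\ge1$. For every $x$, the following holds with probability at least $1-\epsilon$. There is a law $\bar\nu$ such that every*

$$
\vartheta\in C^\circ=\hat\theta+\frac{\widehat C-\hat\theta}{20w}
$$

*admits an initial law $\nu_\vartheta$ with $\|\nu_\vartheta P_\vartheta^j-\bar\nu\|_{TV}\le1/5$ for all $j\le t$. Consequently, for all seminorms simultaneously,*

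$$
\operatorname{diam}_N(\widehat C)\le40w\,\rho_t(\widehat C)\le40w\,\rho_t(\Theta). \tag{2.6}
$$

Thus termination of the algorithm certifies a minimax lower bound. The bound is local: the parameters involved lie in $\widehat C$, and the initial laws are supported on states that the last round could reach from $x$.

Say that a sequence of models has *polynomial size* if $R$, $B$, $L$, the cost of an auxiliary step, and the cost of a projection on $\Theta$ are polynomial in $n$. Costs are counted in real arithmetic. For fixed $d$, polynomial $k$, and $\epsilon=1/n$, equation 2.1 gives $w=O(\log n)$. Theorems 1 and 2 then yield the result announced in the introduction.

**Corollary 1.** *Consider models of polynomial size that satisfy $A_1$ and $A_2$, with $d$ fixed. Suppose that for some polynomial $t(n)$, some estimator attains accuracy $\rho_n$ over $\Theta$ in the sense of equation 2.5. Then there is a polynomial $T(n)$ with the following property. From any one snapshot of age at least $T(n)$, the algorithm computes in polynomial time a region that, with probability at least $1-2/n$, contains $\theta^*$ and has diameter $O(\rho_n\log n)$.*

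When $d$ grows, the number of auxiliary steps remains polynomial in $d$. The factor $w$ is then of order $d^2$ times a logarithm, so theorem 1 requires a correspondingly smaller defect.

For one-sided tests, neither this logarithmic factor nor the dependence on $d$ appears.

**Theorem 3.** *Assume $A_1$ and $A_2$. Let $\theta_0$ and $\theta^*=\theta_0+bu$ belong to $\Theta$, with $b>0$.*

*(a) If $x\sim\nu$, the parallel test rejects with probability at most $\alpha+t\,\delta_{\theta_0}(\nu)$.*

*(b) Let $\psi:\mathcal X\to[0,1]$ be any test with $P^t_{\theta_0}\psi(y)\le\alpha$ for every $y$. If $x\sim f_{\theta^*}$, the parallel test has power at least $\mathbb E\psi(x)-1/(2\sqrt{\alpha m})$.*

*(c) If instead $x\sim\nu$ with $\delta_{\theta^*}(\nu)\le\eta$, then for every $v\ge0$ its power is at least*

$$
\mathbb E\psi(x)-\frac1{2\sqrt{\alpha m}}-\frac{\Pr\{\max_{j\le2t}W(Y_j)>v\}+2te^v\eta}{\alpha},
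$$

*where $(Y_j)$ and $W$ are as in lemma 2 with $\theta=\theta_0$.*

By lemma 1 and part a, the parallel test has level $\alpha+\epsilon$ for all snapshots of age $4Lt^2/\epsilon^2$. The competitors in parts b and c must keep their level after $t$ steps.

## 3 Inference for Spatial Autologistic Models

Take a graph on $n\ge2$ sites with degrees between 1 and $q$. The autologistic model has

$$
x\in\{-1,1\}^n,\qquad\mu\equiv1,\qquad s(x)=\Big(\sum_ix_i,\ \sum_{i\sim j}x_ix_j\Big),
$$

where the second sum is over edges. Let $P_\theta$ be the random-scan Gibbs sampler. For fixed $q$ and $R$, both $B$ and $L$ can be taken of order $n$.

**3.1 Failure of the Exact Posterior.** We use the uniform prior on $[-1,1]\times[0,1]$ and the parameter $\theta^*=(0.5,0.5)$. Both appear in the simulations of Liang and Jin (2013), although our graph is different. Suppose that each set $U$ of at most $n/2$ sites has at least $5|U|$ boundary edges. Such graphs exist with bounded degree (Bollobás, 1988).

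**Proposition 1.** *On such graphs, start the chain with all spins equal to $-1$, and observe it at any time not exceeding $e^{n/4}$. With probability tending to 1, the exact posterior based on equation 1.1 gives the set $\{\theta_1\ge1/4\}$ mass at most $e^{-n/4}$.*

A more accurate posterior sampler cannot repair this failure.

**3.2 Accuracy at Every Temperature.** The stopped algorithm succeeds on the same graphs, and on all others of bounded degree.

**Corollary 2.** *There are constants $C_1,C_2$, depending only on $q$ and $R$, with the following property. Run the algorithm with $k=\lceil C_1n^2\rceil$ and $\epsilon=1/n$ on any snapshot of age at least $n^{C_2}$. With probability at least $1-2/n$, the region $\widehat C$ contains $\theta^*$ and has Euclidean diameter at most $C_2\log n/\sqrt n$.*

The interaction may have either sign, and no uniqueness condition is imposed. Where the local minimax error is smaller, equation 2.6 gives a smaller region automatically.

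## 4 Inference for Exponential Random Graph Models

For networks on $n$ actors, let $Q$ toggle one uniformly chosen dyad. Dynamics of this kind underlie structural accounts of network formation (Mele, 2017), and they can need exponential time to mix (Bhamidi, Bresler, & Sly, 2011).

Consider a fixed number of network statistics that are polynomially bounded and computable in polynomial time. Examples are the edge count and the geometrically weighted degree and shared-partner statistics used by Liang and Jin (2013), with fixed decay parameters. Let $\Theta$ be a box of polynomial radius. Since we may take $L=\binom n2\log2+RB$, corollary 1 applies. It needs no nondegeneracy condition.

Different combinations of network parameters may be estimable at very different rates. Taking $N(\vartheta)=|\langle u,\vartheta\rangle|$ in equation 2.6 shows that one run handles all linear combinations, each to within $O(\log n)$ times its own minimax error $\rho_t$. These errors need not be known in advance.

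## 5 Stopped MCMH and Other Short-Run Methods

Contrastive divergence and the double Metropolis-Hastings sampler also start their auxiliary chains at the data, but they use a fixed number of steps. The analyses of contrastive divergence by Jiang, Wu, Jin, and Wong (2018) and Glaser, Huang, and Gretton (2024) assume independent equilibrium observations and a spectral gap condition.

In the language of statistical physics, $W$ in equation 2.3 is a work functional. The path identity behind lemma 2 is that of Jarzynski (1997) and Crooks (1999). For equilibrium data it gives $\mathbb Ee^{-W(Y_j)}=1$. For metastable data, a chain run at the wrong parameter may leave the region that traps the data, after which this equality is no longer available. Lemma 2 shows that such an escape is unlikely until the work is large. The stopping rule keeps the work bounded for all remaining candidates at once.

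This is where the design of MCMH matters. Because its auxiliary chain is run at the current point, one trajectory supplies ratio 1.2 for every candidate.

The remaining ingredients are standard. Step 3 is a shallow ellipsoid cut (Grötschel, Lovász, & Schrijver, 1988), followed by a projection as in the online Newton method (Hazan, Agarwal, & Kale, 2007). The lower bound applies Le Cam's two-point argument to tilts of a Dirichlet eigenvector.

## 6 Conclusion

For finite exponential families with Metropolis or Barker dynamics, stopped auxiliary runs give valid inference from one metastable observation. With a fixed number of parameters, they come within a logarithmic factor of the benchmark in equation 2.5, which allows unlimited computation.

The results have limits. The output is a confidence region, not a posterior sample. The age required for coverage exceeds the age in the benchmark, and the degree of the polynomial grows like $d^2$. We do not know whether this dependence on $d$, or the logarithmic factor, is necessary. The constants in equation 2.1 are large, so the parallel test is the more immediately practical of the two procedures.

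## Appendix A: Proof of Theorems

For both choices of $a$, the kernel $P_\theta$ is reversible with respect to $f_\theta$. Moreover, $a$ is nondecreasing, $a(r)\le r$, and $a(br)\le\max\{1,b\}a(r)$.

**Proof of Lemma 1.** Write $P=P_{\theta^*}$ and $f=f_{\theta^*}$, and let $\nu_j$ be the law of $X_j$. By reversibility, the Kullback-Leibler divergence of the pair law $\nu_j(y)P(y,z)$ from $\nu_{j+1}(z)P(z,y)$ equals

$$
e_j=\mathrm{KL}(\nu_j\|f)-\mathrm{KL}(\nu_{j+1}\|f).
$$

Hence $e_j\ge0$ and $\sum_je_j\le L$. By the inequalities of Pinsker and Jensen, the total variation distance between $\nu(y)P(y,z)$ and $(\nu P)(z)P(z,y)$ is at most

$$
\mathbb E\sqrt{e_\tau/2}\le\sqrt{L/(2T)}.
$$

Unimodality puts the laws of $\tau$ and $\tau+1$ within $1/T$ of each other, so $\|\nu P-\nu\|_{TV}\le1/T$. The defect is the total variation distance between $\nu(y)P(y,z)$ and $\nu(z)P(z,y)$. It is therefore at most $\sqrt{L/(2T)}+1/T\le2\sqrt{L/T}$. ∎

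**Proof of Lemma 2.** Write $f_*,P_*,r_*$ for the quantities at $\theta^*$. Put $h=\nu/f_*$ and $A_\xi=\{y:h(y)>\xi\}$. Given $Y_0$, draw $\xi$ uniformly from $(0,h(Y_0))$, independently of the run, and set $A=A_\xi$. Then $(\xi,Y_0)$ has density $f_*(y)1\{y\in A_\xi\}$, and

$$
\int_0^\infty f_*(A_\xi)\,d\xi=1,\qquad\int_0^\infty\sum_{y\in A_\xi,\,z\notin A_\xi}f_*(y)P_*(y,z)\,d\xi=\delta_{\theta^*}(\nu). \tag{A.1}
$$

The second identity holds because both sides equal $\sum_{y,z}f_*(y)P_*(y,z)[h(y)-h(z)]_+$.

Since $f_*/f_\theta$ is proportional to $\exp\langle\theta^*-\theta,s\rangle$, reversibility gives, for every path,

$$
f_*(y_0)\prod_{i=1}^jP_\theta(y_{i-1},y_i)=e^{W(y_j)}f_*(y_j)\prod_{i=1}^jP_\theta(y_i,y_{i-1}). \tag{A.2}
$$

For fixed $y_j$, the last product sums to 1 over $y_0,\ldots,y_{j-1}$. We also have $r_\theta(y,z)=e^{W(z)-W(y)}r_*(y,z)$. For real $p,p'$, the properties of $a$ give

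$$
e^pf_*(y)Q(y,z)\,a(e^{p'-p}r_*(y,z))\le
\begin{cases}e^{\max(p,p')}f_*(y)P_*(y,z)&\text{if }y\ne z,\\ e^{p'}f_*(z)Q(z,y)&\text{always.}\end{cases} \tag{A.3}
$$

For each $j$, we bound three events. In each case we apply equation A.2, use equation A.3 with $p=W(Y_j)$, sum over paths, and integrate over $\xi$ using equation A.1.

1. Suppose $Y_j\in A$, $Y_{j+1}\notin A$, and $W(Y_j),W(Y_{j+1})\le v$. The first bound, with $p'=W(Y_{j+1})$, gives probability at most $e^v\eta$.
2. Suppose equation 2.4 holds, $Y_j\in A$, and $Z_j\notin A$. The first bound, with $p'=W(Z_j)/2$, gives probability at most $e^v\eta$.
3. Suppose equation 2.4 holds and $Z_j\in A$. The second bound, with $p'=W(Z_j)/2\le-c/2$, gives probability at most $e^{-c/2}$.

Now let equation 2.4 hold at $j$. If $Y_j\notin A$, then event 1 occurred at an earlier index, because $Y_0\in A$. Otherwise event 2 or event 3 occurs at $j$. Summing over $j<k$ proves the lemma. ∎

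**Lemma 3.** *Step 3 retains every $\vartheta\in\Theta\cap E(\theta,H)$ with $\langle\vartheta-\theta,\Delta\rangle\ge-1/(2d)$. The algorithm has at most $J$ rounds.*

**Proof.** Put $u=H^{1/2}(\vartheta-\theta)$ and $e=H^{-1/2}\Delta$, so that $|u|\le1$ and $|e|=1$. Let $\zeta=\langle u,e\rangle$, $\beta=1/(2d)$, and $\lambda=1/(3d)$. Since $-\beta\le\zeta\le1$,

$$
|u|^2+\lambda(\zeta+\beta)(\zeta-1)\le1.
$$

Complete the square, with $\zeta_0=\lambda(1-\beta)/(2+2\lambda)=(2d-1)/(4d(3d+1))$. This gives

$$
(u-\zeta_0e)^T(I+\lambda ee^T)(u-\zeta_0e)\le1+\lambda\beta+\frac{\lambda^2}4=1+\frac7{36d^2}.
$$

Hence $\vartheta$ lies in the updated ellipsoid. Projecting the center on the convex set $\Theta$ does not increase its $H$-distance to $\vartheta$.

Each update increases $\log\det H$ by

$$
\log\Big(1+\frac1{3d}\Big)-d\log\Big(1+\frac7{36d^2}\Big)\ge\frac1{12d}.
$$

It increases the trace by at most $B^2$, since $|\Delta|\le B/w\le B$. After $j\ge1$ updates, the arithmetic-geometric mean inequality therefore gives

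$$
j\le12d^2\log(2jR^2B^2)\le\frac j2+12d^2\{\log(48d^2R^2B^2)-1\}.
$$

The last step uses $\log b\le b-1$ at $b=j/(24d^2)$. Thus $j\le J-24d^2$, and there are at most $J$ rounds. ∎

**Proof of Theorem 1.** The initial ellipsoid contains $\Theta$. Suppose $\theta^*$ belongs to the ellipsoid at the start of a round and is lost in step 3.

Drive an ordinary $P_{\theta'}$ chain from $x$ with the proposals and uniform variables of that round. It agrees with the algorithm's run until the stop, because a proposal rejected in step 2c is also rejected by the ordinary chain. Define $W$ by equation 2.3, with $\theta'$ in place of $\theta$. Each state visited before the stop has $D<w$, and hence $W\le w+1/40$.

By lemma 3, the proposal $z$ that stops the round satisfies

$$
-W(z)>\frac{D(z)}{2d}-\frac1{40}=(c+1)\frac{D(z)}w-\frac1{40}\ge c\,\frac{D(z)}w.
$$

Since $D(z)\ge w$ and $c\ge2$, we get $W(z)\le-c$ and $D(z)/w\le-W(z)/2$. So the event of lemma 2 occurs with $v=w+1$. That event does not involve $H$.

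Let $p(\theta',x)$ be its probability given $Y_0=x$. The value of $\theta'$ depends on the data, but $p(\theta',x)$ is at most the sum of $p(\cdot,x)$ over all possible values of $\theta'$. Each round uses fresh randomness. Lemmas 2 and 3 therefore give

$$
\Pr(\theta^*\notin\widehat C)\le JMk\big(e^{-c/2}+2e^{1-w}\big)\le2JMk\,e^{-c/2}=\epsilon,
$$

where we used $w\ge2c+2$. The statement about snapshots follows from lemma 1. ∎

**Proof of Theorem 2.** Define the Dirichlet form

$$
\mathcal E_\vartheta(\phi)=\tfrac12\sum_{y,z}f_\vartheta(y)P_\vartheta(y,z)(\phi(y)-\phi(z))^2,
$$

and put $\gamma=(L+\log(J/\epsilon))/k$.

*Step 1: Termination yields a trap.* In a given round, write $f=f_{\theta'}$. Let $S$ be the set of states reachable from $x$ through $\{D<w\}$. A proposal from $S$ either stays in $S$ or has $D\ge w$. Let $\widetilde P$ be the substochastic matrix on $S$ describing one repetition of step 2 that does not stop the round.

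Off the diagonal, $\widetilde P$ equals $P_{\theta'}$. It is thus self-adjoint in $L^2(f)$ and has nonnegative entries. Its norm $\lambda$ is an eigenvalue with an eigenvector $\phi\ge0$. Normalize $\sum_yf(y)\phi(y)^2=1$, and extend $\phi$ by zero outside $S$.

The round completes all $k$ repetitions with probability

$$
\widetilde P^k1(x)\le\lambda^kf(x)^{-1/2}\le e^{L-k(1-\lambda)}.
$$

This is at most $\epsilon/J$ if $1-\lambda>\gamma$. Hence, with probability at least $1-\epsilon$, the last round has $1-\lambda\le\gamma$. Expanding $\langle\phi,(I-\widetilde P)\phi\rangle$, this says

$$
\begin{aligned}
&\tfrac12\sum_{y,z\in S}f(y)P_{\theta'}(y,z)(\phi(y)-\phi(z))^2\\
&\quad+\sum_{y\in S,\,z\notin S}f(y)Q(y,z)\,a\big(e^{D(z)/w}r_{\theta'}(y,z)\big)\phi(y)^2\le\gamma.
\end{aligned} \tag{A.4}
$$

In particular, $\mathcal E_{\theta'}(\phi)\le\gamma$. This step holds for every $k$. We now work on this event and set $\bar\nu=f\phi^2$.

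*Step 2: The trap persists throughout $C^\circ$.* Fix $\vartheta\in C^\circ$, which is a subset of $\widehat C$ by convexity. Put $\ell(y)=\langle\vartheta-\theta',s(y)-s(x)\rangle$. Then

$$
|\ell(y)|\le\frac{D(y)}{20w}+\frac1{40},
$$

so $|\ell|\le3/40$ on $S$. Let $\nu_\vartheta$ be the law proportional to $e^\ell f\phi^2$. It satisfies $e^{-0.15}\bar\nu\le\nu_\vartheta\le e^{0.15}\bar\nu$, and thus $\|\nu_\vartheta-\bar\nu\|_{TV}\le0.15$. Moreover, $\nu_\vartheta=f_\vartheta\phi_\vartheta^2$, where $\phi_\vartheta$ is a constant multiple of $\phi$.

We have $r_\vartheta(y,z)=e^{\ell(z)-\ell(y)}r_{\theta'}(y,z)$. For distinct $y,z\in S$, this gives $P_\vartheta(y,z)\le e^{0.15}P_{\theta'}(y,z)$. For a proposal from $y\in S$ to $z\notin S$,

$$
\ell(z)-\ell(y)\le\frac{D(z)}{20w}+\frac1{10}\le\frac{D(z)}w.
$$

Comparing with equation A.4 term by term yields $\mathcal E_\vartheta(\phi_\vartheta)\le e^{0.3}\gamma$.

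Since $1-b^j\le j(1-b)$ on $[-1,1]$, the Dirichlet form of $P_\vartheta^j$ is at most $j$ times that of $P_\vartheta$. The Cauchy-Schwarz inequality now gives, for $j\le t$,

$$
\begin{aligned}
\|\nu_\vartheta P_\vartheta^j-\nu_\vartheta\|_{TV}
&\le\tfrac12\sum_{y,z}f_\vartheta(y)P_\vartheta^j(y,z)\,|\phi_\vartheta(y)^2-\phi_\vartheta(z)^2|\\
&\le\sqrt{2te^{0.3}\gamma}\le0.05,
\end{aligned}
$$

because $t\gamma\le1/1100$. This proves the first assertion.

*Step 3: The two-point bound.* For $\vartheta_1,\vartheta_2\in C^\circ$, the laws $\nu_{\vartheta_i}P^t_{\vartheta_i}$ are within $2/5$ in total variation. Take any estimator satisfying equation 2.5 on $\widehat C$. Its guarantee extends to random starting points by averaging. If $N(\vartheta_1-\vartheta_2)>2\rho$, its two success events are disjoint, which forces a total variation distance of at least $1/2$. Hence $\operatorname{diam}_N(C^\circ)\le2\rho_t(\widehat C)$, and equation 2.6 follows. ∎

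**Proof of Theorem 3.** Put $K=P_{\theta_0}^t$.

For part a, let $h=\nu/f_{\theta_0}$. The total variation distance between the pair laws $\nu(x)K(x,y)$ and $\nu(y)K(y,x)$ is

$$
\sum_{x,y}f_{\theta_0}(x)K(x,y)[h(x)-h(y)]_+.
$$

Telescoping along a stationary path bounds it by $t\,\delta_{\theta_0}(\nu)$. Under the second pair law, $x,z_1,\ldots,z_m$ are independent and identically distributed given $y$, so the test rejects with probability $\alpha$.

For parts b and c, introduce the random set $A$ from the proof of lemma 2, with $Y_0=x$. By reversibility, the conditional law of $x$ given $(A,y)$ is

$$
p_1(x)\propto K(y,x)\,e^{b\langle u,s(x)\rangle}\,1\{x\in A\}.
$$

Put $p_0=K(y,\cdot)$ and $\beta=p_0(A^c)$. Let $G(\cdot)$ be the greatest power against $p_1$ as a function of the level under $p_0$. It is concave and nondecreasing, with values in $[0,1]$. The conditional power of $\psi$ is at most $G(\alpha)$.

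Let $V$ be the randomized upper-tail probability of $\langle u,s\rangle$ under $p_0$, so that $V$ is uniform under $p_0$. For $p\in[0,1]$, the set $\{V\le p\}\cap A$ is a likelihood-ratio region with $p_0$-mass at least $p-\beta$. The Neyman-Pearson lemma and concavity give

$$
p_1(V\le p)\ge G([p-\beta]_+)\ge G(\alpha)-\frac{\beta+[\alpha-p]_+}{\alpha}.
$$

The parallel test rejects when $V(x)$ is below the $\alpha(m+1)$th order statistic of $V(z_1),\ldots,V(z_m)$. Given $(A,y)$, this order statistic is independent of $x$, has mean $\alpha$, and has variance at most $\alpha/m$. Its expected shortfall below $\alpha$ is therefore at most $\frac12\sqrt{\alpha/m}$. Averaging shows that the power is at least

$$
\mathbb E\psi(x)-\frac1{2\sqrt{\alpha m}}-\frac{\mathbb E\beta}\alpha.
$$

For equilibrium data, $A=\mathcal X$ and $\beta=0$, which proves part b. In general, $\mathbb E\beta=\Pr(Y_{2t}\notin A)$. If the chain leaves $A$ while $W$ stays at most $v$, then event 1 in the proof of lemma 2 occurs for some $j<2t$. This has probability at most $2te^v\eta$, which proves part c. ∎

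## Appendix B: Proofs for the Autologistic Model

**Proof of Proposition 1.** Let $x^-$ be the starting configuration. If $z$ has positive spins exactly on $U$, with $|U|\le n/2$, then

$$
\frac{f_{\theta^*}(z)}{f_{\theta^*}(x^-)}=e^{|U|-|\partial U|}\le e^{-4|U|}.
$$

By reversibility, this ratio bounds $P^j_{\theta^*}(x^-,z)$ for every $j$. The probability of reaching $|U|=\lfloor n/4\rfloor$ within $e^{n/4}$ steps is thus at most $e^{n/4}2^ne^{3-n}$, which tends to 0. Outside this event, $\sum_ix_i\le-n/2$.

Reversing all spins shows that $\kappa(\theta_1,\theta_2)=\kappa(-\theta_1,\theta_2)$. For $\theta_1\ge1/4$, the posterior density therefore satisfies

$$
\pi(\theta_1,\theta_2|x)=e^{2\theta_1\sum_ix_i}\,\pi(-\theta_1,\theta_2|x)\le e^{-n/4}\pi(-\theta_1,\theta_2|x).
$$

Integrating proves the claim. ∎

**Proof of Corollary 2.** Coverage follows from theorem 1, since $w=O(\log n)$. In what follows, $C$ denotes constants that depend only on $q$ and $R$.

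By step 1 in the proof of theorem 2, with probability at least $1-1/n$ there is a unit vector $\phi\in L^2(f_{\theta'})$, supported on $\{D<w\}$, with $\mathcal E_{\theta'}(\phi)\le C/(C_1n)$. Take $\vartheta\in\widehat C$ with $\vartheta\ne\hat\theta$. Put $u=(\vartheta-\hat\theta)/|\vartheta-\hat\theta|$ and $F=\langle u,s\rangle$. On the support of $\phi$, the function $F$ lies in an interval $I$ of length $2w/|\vartheta-\hat\theta|$.

The graph has at least $n/2$ edges, so a greedy choice gives an induced matching with at least $n/(4q^2)$ edges. Let $\mathcal G$ be the $\sigma$-field of the spins outside the matching. Under $f_{\theta'}$, the matched pairs are independent given $\mathcal G$, and each takes its four values with probability at least $1/C$.

Given $\mathcal G$, the function $F$ is a constant plus a sum, over matched pairs, of terms

$$
b_iy_i+b_jy_j+u_2y_iy_j,\qquad|b_i-u_1|,\ |b_j-u_1|\le q|u_2|.
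$$

Since $|u|=1$, we have $b_i^2+u_2^2\ge1/C$. Each term is therefore bounded by $C$ and has variance at least $1/C$. The Berry-Esseen inequality gives

$$
\Pr(F\in I\mid\mathcal G)\le C(|I|+1)/\sqrt n. \tag{B.1}
$$

Suppose the right side is at most $1/2$. The Cauchy-Schwarz inequality then gives $\mathbb E(\phi|\mathcal G)^2\le\frac12\mathbb E(\phi^2|\mathcal G)$, and so $\mathbb E\operatorname{Var}(\phi|\mathcal G)\ge1/2$.

On the other hand, apply the Efron-Stein inequality across pairs, and then the Poincaré inequality on the four states of each pair. This gives

$$
\mathbb E\operatorname{Var}(\phi|\mathcal G)\le C\sum_i\mathbb E\operatorname{Var}(\phi\mid y_j,\,j\ne i)=Cn\,\mathcal E_{\theta'}(\phi)\le C/C_1.
$$

For large $C_1$, the two bounds contradict each other. The right side of equation B.1 must therefore exceed $1/2$. For large $n$, this yields $|\vartheta-\hat\theta|\le Cw/\sqrt n$. Bounded $n$ is covered by $\operatorname{diam}\widehat C\le2R$. ∎
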